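# Speed Limits for Learning-Augmented Primal-Dual Frequency Regulation, Sharp at Low Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Bansal, Jiang and You train a monotone change of variables inside a primal-dual secondary frequency controller. Their exponential convergence guarantee assumes that an exponentially weighted loss stays finite. This paper bounds the rates for which that assumption can hold from all initial states. We consider the linear swing model with $n$ generator buses, every admissible change of variables, all gains, and almost every load at which the costs have positive curvature. Let $\nu_1\le\nu_2$ be the two smallest nonzero eigenvalues of the network Laplacian, scaled by an effective damping that does not depend on the controller. The rate never exceeds $(4n+1)\nu_1$, and examples approach $(4n-2)\nu_1$. As inertia tends to zero, the bound improves to $\min\{\nu_2,(2n+1)\nu_1\}$, which is sharp for every $n\ge3$ and every ratio $\nu_2/\nu_1$. At low inertia, tuning can therefore remove the slowest inter-area mode of some grids, but never the second. For rings and square lattices of identical, sufficiently damped buses, we obtain the optimal rate in closed form.

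## I. Introduction

Secondary frequency control returns a power system to its nominal frequency after a change in load. Primal-dual controllers do so while also solving economic dispatch [2], [3], and monotone neural networks have been used to improve transients without losing stability [4]. Yu et al. [1] combine these ideas by inserting a learned monotone map into the primal-dual dynamics. Their Theorem 3 states that frequency converges at rate $\alpha/2$ if a loss weighted by $e^{\alpha t}$ is finite. It does not say which $\alpha$ are feasible.

Earlier work on transient performance falls mainly into two classes. The first certifies exponential rates for primal-dual flows [5], including preconditioned ones [6]. Such certificates bound the achievable rate from below. The second computes modes or $\mathcal H_2$ performance under uniform or proportional parameters [7]–[9]. This does not cover a controller trained separately at every bus. Bode-type limits on recovery are also known [10], but their budget depends on the closed loop. We are not aware of an upper bound on the rate of this controller that holds for all tunings. This leaves a question: *how fast can the controller of [1] be made, if both its monotone map and its gains are free?*

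Our contributions are as follows.

1. **Limits independent of learning:** For almost every load with positive cost curvature, the rate is at most $(4n+1)\nu_1$. It is also at most the second overdamped inter-area rate of a reference grid, when that rate exists. As inertia vanishes, the bound becomes $\min\{\nu_2,(2n+1)\nu_1\}$.

2. **Matching constructions:** On suitable line networks, we tune the controller as a ladder filter. This approaches the low-inertia bound, and approaches $(4n-2)\nu_1$ when inertia is unrestricted. In particular, no fixed multiple of $\nu_1$ is a speed limit.

3. **Exact optimal rates:** For identical, sufficiently damped buses and a repeated Fiedler eigenvalue, a high-gain linear controller approaches the upper bound.

Several tools are classical. The energy structure of primal-dual grid control appears in [11], and the signature symmetry of reciprocal systems in [12]. Quadratic forms are used to locate real eigenvalues in [13], [14], and summing time constants is a standard circuit technique [15]. Pole coalescence and impedance matching are familiar in optimal damping [16], [17]. Our constructions use the synthesis theorems of Richards and Cauer [18], [19].

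## II. Problem Statement

### A. Power System Model and Controller

Consider a connected network of $n\ge2$ buses, each with a generator. Let $C$ be the incidence matrix. The positive diagonal matrices $M$, $D$, $B$ collect inertia, damping and line weights. For a constant load $p$, the swing dynamics are

$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=u-p-D\omega-CB\tilde\theta. \tag{1}
$$

The controller of [1] is $u=f(s)=(f_i(s_i))_i$, with

$$
\dot s=-[\nabla F(u)+\omega+\lambda],\quad
\dot\lambda=\Gamma^\lambda[u-p-CB\tilde\phi],\quad
\dot{\tilde\phi}=\Gamma^\phi BC^T\lambda. \tag{2}
$$

Here $F(u)=\sum_iF_i(u_i)$ is the generation cost, and $\Gamma^\lambda,\Gamma^\phi$ are positive diagonal gains. The following assumption is in force throughout.

**Assumption 1 (Costs and change of variables).** Each $F_i$ is $C^2$ and strictly convex, with $F_i'(0)=0$. Each $f_i$ is an increasing Lipschitz bijection of $\mathbb R$, with $f_i(0)=0$.

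These are the assumptions of [1], whose proofs also use that $f_i$ is onto. Define

$$
L=CBC^T,\qquad L_c=CB\Gamma^\phi BC^T,\qquad M_c=(\Gamma^\lambda)^{-1}.
$$

Choosing the gains amounts to choosing any positive diagonal $M_c$ and any positively weighted Laplacian $L_c$ on the same graph.

Write $\tilde\theta=C^T\theta$ and $\tilde\phi=\Gamma^\phi BC^T\psi$, with $\theta,\psi\in\mathbf 1^\perp$. This discards only a constant part of $\tilde\phi$ in $\ker(CB)$, which affects no other variable. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

### B. Optimal Steady State

The optimal dispatch $u^*$ minimizes $F$ subject to $\mathbf 1^Tu=\mathbf 1^Tp$. We call $p$ *regular* if $u^*$ exists and $h_i:=F_i''(u_i^*)>0$ for all $i$. For such a load, every trajectory converges to the equilibrium with $\omega=0$ and $f(s^*)=u^*$ [1, Thm. 2]. Put $H=\operatorname{diag}(h_i)$ and $G=H^{-1}$.

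### C. Transient Performance Objective

The infinite-horizon loss of [1], and the rate it certifies, are

$$
R^\alpha=\int_0^\infty e^{\alpha t}|\omega(t)|^2dt,\qquad
\rho=\sup\{\alpha/2:\ R^\alpha<\infty\text{ from every initial state}\}.
$$

Suppose the slopes $k_i=f_i'(s_i^*)$ exist and are positive. Let $K=\operatorname{diag}(k_i)$ and $v=K(s-s^*)$. In deviations $x=(\theta,\psi,v,\omega,\lambda)$ from equilibrium, the linearization $\dot x=Ax$ reads

$$
\begin{aligned}
\dot\theta&=\Pi\omega, & M\dot\omega&=v-D\omega-L\theta,\\
\dot\psi&=\Pi\lambda, & M_c\dot\lambda&=v-L_c\psi,\\
K^{-1}\dot v&=-Hv-\omega-\lambda.
\end{aligned} \tag{3}
$$

Let $r=-\max\{\operatorname{Re}z:z\in\operatorname{spec}A\}$.

**Lemma 1 (Reduction to slopes).** *There is a Lebesgue-null set of loads, depending only on $f$ and $F$, with the following property. At every regular load outside it, the slopes $k_i$ exist and are positive, and $\rho=r>0$ for all gains. If $\alpha>2r$, then $R^\alpha=\infty$ from initial states arbitrarily near equilibrium.*

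*The null set is empty for linear $f$. For a finite ReLU network, it involves only finitely many values of $\mathbf 1^Tp$.*

Every learned controller therefore satisfies, at almost every regular load,

$$
\rho\le\rho^\star:=\sup_{K,M_c,L_c} r.
$$

Linear controllers approach this supremum. The rest of the paper studies $\rho^\star$ at a fixed regular load.

**Remark 1 (Load steps).** In Lemma 1, suppose some eigenvalue of real part $-r$ differs from every $-k_ih_i$, and let $\alpha>2r$. Then ordinary load steps already give $R^\alpha=\infty$. It suffices to start from the steady state of $p+\varepsilon\delta$, with $\delta$ outside a proper subspace and $\varepsilon\ne0$ small enough.

## III. Speed Limits and Analysis

### A. Reference Grid and Upper Bounds

Let $g=G\mathbf 1$, and define

$$
\hat G=G-\frac{gg^T}{\mathbf 1^Tg},\qquad \hat D=D+\hat G.
$$

Note that $\hat G\succeq0$, with kernel spanned by $\mathbf 1$. An infinitely fast controller gives $v=-\hat G\omega$, and hence the *reference grid*

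$$
\dot\theta=\Pi\omega,\qquad M\dot\omega=-\hat D\omega-L\theta. \tag{4}
$$

Let $\nu_1\le\dots\le\nu_{n-1}$ be the nonzero eigenvalues of $\hat D^{-1}L$, with $\nu_2=\infty$ if $n=2$. Set

$$
a=\min_i\frac{D_i}{M_i},\qquad \tau=\frac{\sum_iM_i}{\sum_iD_i},\qquad
\Delta(\sigma)=\sigma\hat D-\sigma^2M-L.
$$

The $j$th overdamped inter-area rate of (4) is

$$
\sigma_j=\inf\{\sigma>0:\ \Delta(\sigma)\text{ has at least }j+1\text{ positive eigenvalues}\},
$$

with $\inf\emptyset=\infty$. Since $(\sigma-\sigma^2/a)\hat D-L\preceq\Delta(\sigma)\preceq\sigma\hat D-L$, we have

$$
\nu_j\le\sigma_j\le\frac{2\nu_j}{1+\sqrt{1-4\nu_j/a}}<\frac a2
\qquad\text{whenever }4\nu_j<a. \tag{5}
$$

None of these quantities depends on $f$ or on the gains.

**Theorem 1 (Speed limits).** *At every regular load:*

*(a) $\rho^\star\le\sigma_2$.*

*(b) For $1\le m\le n-1$,*
$$
\rho^\star\le\frac{4n+m}{\tau+\sum_{j=1}^m1/\nu_j}.
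$$
*In particular, $\rho^\star<(4n+1)\nu_1$.*

*(c) If $\eta:=52n^2\sqrt{\nu_1/a}<1$, then $\rho^\star\le(2n+1)\nu_1/(1-\eta)$.*

**Remark 2 (Role of the architecture).** The plant (1) is fully actuated, so unrestricted state feedback achieves any rate. The limits come from the structure of (2).

### B. Circuit Interpretation

System (3) is a reciprocal RLC circuit in which the learned slopes set $n$ of the inductances. Give the state space the inner product with

$$
\|x\|^2=\theta^TL\theta+\psi^TL_c\psi+v^TK^{-1}v+\omega^TM\omega+\lambda^TM_c\lambda.
$$

Split it into $\mathcal X_+=\{(\theta,\psi,v)\}$ and $\mathcal X_-=\{(\omega,\lambda)\}$, of dimensions $n_+=3n-2$ and $n_-=2n$. Let $\Sigma=I\oplus(-I)$. Substitution in (3) shows that

$$
\Sigma A\text{ is self-adjoint},\qquad \langle Ax,x\rangle=-\omega^TD\omega-v^THv. \tag{6}
$$

Consequently,

$$
T:=-A^{-1}=\begin{pmatrix}P&W\\-W^*&Q\end{pmatrix},\qquad P,Q\succeq0. \tag{7}
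$$

The eigenvalues of $T$ are the closed-loop time constants. The grid forces $P$ to have an eigenvalue of at least $1/\nu_1$. Tuning can spread this amount over several closed-loop modes, and the next lemma limits how many. We write $\operatorname{spr}$ for spectral radius.

**Lemma 2 (Partial trace inequality).** *Let $T$ be invertible and of the block form (7). Fix $t_0\ge0$, and let $\mathcal Y$ be the real spectral subspace of $T$ for eigenvalues of modulus greater than $t_0$. Suppose $\langle\Sigma x,x\rangle$ has at most $q$ negative squares on $\mathcal Y$, where $q\ge n_-/2$ is an integer. Then, for $0\le m\le n_+$,*

$$
\operatorname{tr}Q+(\text{sum of the }m\text{ largest eigenvalues of }P)
\le(2q+m)\operatorname{spr}T+n_+t_0.
$$

One can always take $q=2n$ and $t_0=0$. At low inertia, one can take $q=n$ with $t_0$ small. These choices give the constants $4n+1$ and $2n+1$.

## IV. Tuning for Transient Improvement

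### A. High-Gain Tuning

**Theorem 2 (Baseline rate).** *At every regular load, $\rho^\star\ge\min\{\sigma_1,a/2\}$. In particular, if $4\nu_1<a$, then $\sigma_1\le\rho^\star\le\sigma_2$.*

With $L$, $D$ and $H$ fixed, Theorems 1 and 2 give

$$
\nu_1\le\liminf_{M\to0}\rho^\star\le\limsup_{M\to0}\rho^\star\le\min\{\nu_2,(2n+1)\nu_1\}. \tag{8}
$$

### B. Ladder Tuning

Finite gains can be much faster than the reference grid. Take the path $1,2,\dots,n$ with any damping $D$, and let $M=D/a$. One tie line $(l,l+1)$ has weight $b$, and all other lines have weight $\beta$. The costs are $F_1=hu_1^2/2$ and $F_i=\bar hu_i^2/2$ for $i\ge2$. Define

$$
d_1=\sum_{i\le l}D_i,\quad d_2=\sum_{i>l}D_i,\quad
\nu=\frac b{d_1}+\frac b{d_2},\quad
\xi=\sqrt{\frac{h+1/(d_1+d_2)}{h+1/d_1}}\in(0,1).
$$

**Theorem 3 (Acceleration).** *There are $K,M_c,L_c$, independent of $a,\bar h,\beta$, with the following property. As $a\to\infty$, then $\bar h\to\infty$, then $\beta\to\infty$, we have $\nu_1\to\nu$ and*

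$$
r\to r_0:=\frac{\xi\nu}{\tanh\!\big(\frac{\operatorname{artanh}\xi}{2n+1}\big)}
\ \ge\ (2n+1)\,\nu\,\frac{\xi}{\operatorname{artanh}\xi}.
$$

Variants of this construction show how little Theorem 1 can be improved.

**Theorem 4 (Sharpness).** *Let $\varepsilon>0$.*

*(a) For every $n\ge3$ and $0<\nu\le\kappa$, there is an $n$-bus path with quadratic costs such that $|\nu_1-\nu|<\varepsilon$, $|\nu_2-\kappa|<\varepsilon$, and*
$$
\rho^\star\ge\min\{\kappa,(2n+1)\nu\}-\varepsilon
$$
*whenever $M=D/a$ with $a$ sufficiently large.*

*(b) For every $n\ge2$, there is an $n$-bus path with quadratic costs and $\rho^\star\ge(4n-2-\varepsilon)\nu_1$.*

## V. Examples

### A. Rings and Lattices

Let $M=M_0I$, $D=D_0I$ and $H=h_0I$, and put $d=D_0+1/h_0$. Suppose the smallest nonzero eigenvalue $\ell$ of $L$ is repeated, as on a uniform ring or square lattice. If $4M_0\ell<D_0d$, then $\sigma_1=\sigma_2$ is the smaller root of $M_0\sigma^2-d\sigma+\ell$. Theorem 2 gives

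$$
\rho^\star=\frac{2\ell}{d+\sqrt{d^2-4M_0\ell}}.
$$

On a ring with line weight $b$, this is asymptotic to $4\pi^2b/(dn^2)$. Tuning the buses differently cannot improve even the constant.

### B. Accelerated Lines

In Theorem 3, take equal $D_i$, a tie line in the middle, and small $h$. Then $\xi^2\approx1/2$ and $r_0>0.8(2n+1)\nu$. A speed-up proportional to $n$ thus needs no heterogeneity in inertia or damping.

For $n=2$, the proof of Theorem 4(b) gives

$$
D_1=1,\quad M_1=B_{12}=\tfrac16,\quad k_1=\tfrac{16}9,\quad
\Gamma^\lambda=\operatorname{diag}\big(\tfrac{21}{16},\tfrac{63}{64}\big),\quad
B_{12}^2\Gamma^\phi=\tfrac{64}{147}.
$$

In the limit taken there, all six finite poles equal $-1$, although $\nu_1\to1/6$.

### C. Quartic Costs

The experiments in [1] use costs $c_iu_i^4/4$, up to constants. With such a cost at every bus, $u^*$ is proportional to $\mathbf 1^Tp$, so $\hat G$ is a fixed matrix divided by $(\mathbf 1^Tp)^2$. The Rayleigh principle and Theorem 1(b) give $\rho^\star=O((\mathbf 1^Tp)^2)$.

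Hence each $\alpha>0$ has a slab of loads $|\mathbf 1^Tp|<c(\alpha)$ on which it is infeasible. For every $f$, all gains and almost every load in this slab, $R^\alpha=\infty$ from some initial state.

## VI. Conclusion

At almost every regular load, the rate of the learning-augmented primal-dual controller is bounded by quantities that training cannot change. The bound is sharp as inertia vanishes. With unrestricted inertia, the supremum of $\rho^\star/\nu_1$ over $n$-bus systems lies between $4n-2$ and $4n+1$. We have not determined its exact value.

These results concern asymptotic rates. They do not limit the benefit of a nonlinear map for the nadir or for finite-horizon costs, and they do not cover the exceptional loads of Lemma 1. The accelerated designs use coalescing poles, and we make no robustness claim for them.

## References

[1] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

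[2] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," *IEEE Open J. Control Syst.*, vol. 1, 2022.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825, 2018.

[6] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290, 2024.

[7] L. Guo, C. Zhao, and S. H. Low, "Graph Laplacian spectrum and primary frequency regulation," arXiv:1803.03905, 2018.

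[8] Y. Jiang, W. Chen, Z. Lyu, X. Zhang, D. Wang, and S. Hara, "Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method," arXiv:2601.19665, 2026.

[9] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

[10] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[11] T. Stegink, C. De Persis, and A. van der Schaft, "A unifying energy-based approach to stability of power grids with market dynamics," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[12] J. C. Willems, "Dissipative dynamical systems, Part II," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[13] R. J. Duffin, "A minimax theory for overdamped networks," *J. Rational Mech. Anal.*, vol. 4, 1955.

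[14] M. Benzi and V. Simoncini, "On the eigenvalues of a class of saddle point matrices," *Numer. Math.*, vol. 103, 2006.

[15] B. L. Cochrun and A. Grabel, "A method for the determination of the transfer function of electronic circuits," *IEEE Trans. Circuit Theory*, vol. 20, 1973.

[16] P. Freitas and P. Lancaster, "On the optimal value of the spectral abscissa for a system of linear oscillators," *SIAM J. Matrix Anal. Appl.*, vol. 21, 1999.

[17] E. Salvato, A. Trevisan, F. Blanchini, F. A. Pellegrino, and G. Fenu, "Optimal damping in decentralized formation control," *Syst. Control Lett.*, vol. 215, 106472, 2026.

[18] P. I. Richards, "A special class of functions with positive real part in a half-plane," *Duke Math. J.*, vol. 14, 1947.

[19] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.

## Appendix

### A. Proof of Lemma 1 and Remark 1

*The null set.* Let $Z_i$ be the set where $f_i'$ is zero or undefined. Since $f_i$ is increasing and absolutely continuous, $f_i(Z_i)$ has measure $\int_{Z_i}f_i'=0$.

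By the implicit function theorem, the regular values of $\mathbf 1^Tp$ form an open set. On it, $u_i^*$ is a $C^1$ function of $\mathbf 1^Tp$ with derivative $g_i/\mathbf 1^Tg>0$. This function is injective, because $u_i^*$ determines the common marginal cost. Hence the regular loads with $u_i^*\in f_i(Z_i)$ for some $i$ form a null set. For linear $f$ each $Z_i$ is empty, and for a finite ReLU network it is finite.

Outside this null set, the error obeys $\dot x=Ax+o(\|x\|)$. Gronwall's inequality gives

$$
x(t)=e^{At}x(0)+o(\|x(0)\|),\quad\text{uniformly for }0\le t\le1. \tag{9}
$$

*The inequality $\rho\ge r>0$.* By (6), an eigenvector with $\operatorname{Re}z\ge0$ has $\omega=v=0$. Then (3) gives $\lambda=0$ and $\theta=\psi=0$, a contradiction. So $A$ is Hurwitz. Every trajectory converges, and the linearized stability theorem gives $x(t)=O(e^{-\mu t})$ for each $\mu<r$.

*The inequality $\rho\le r$.* An eigenvector with $\omega=0$ would have, in turn, $\theta=0$, $v=0$, $\lambda=0$ and $\psi=0$. Thus (3) is observable from $\omega$. By (9), there is $c>0$ such that

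$$
\int_j^{j+1}|\omega|^2dt\ge c\|x(j)\|^2\quad\text{whenever }x(j)\text{ is small}. \tag{10}
$$

Take $\mu>r$ such that no eigenvalue has real part in $[-\mu,-r)$. Split $x=x_1+x_2$ spectrally, with $x_1$ corresponding to real part $-r$. There are norms on the two subspaces with

$$
|e^Ax_1|\ge b_1|x_1|,\qquad |e^Ax_2|\le b_2|x_2|,\qquad b_2<e^{-\mu}<b_1.
$$

By (9), near the origin the time-one map preserves the cone $|x_2|\le|x_1|$ and multiplies $|x_1|$ there by at least $e^{-\mu}$. Small solutions stay small. So every small nonzero initial state in the cone has $|x_1(j)|\ge e^{-\mu j}|x_1(0)|$, and (10) gives $R^{2\mu}=\infty$. Let $\mu\downarrow r$.

*Load steps.* The steady state of $p+\varepsilon\delta$ is $\varepsilon Ty+o(\varepsilon)$, where $y=-(0,0,0,M^{-1}\delta,M_c^{-1}\delta)$. Let $Aw=zw$, with $z$ as in Remark 1 and $w\ne0$.

We have $w_v\ne0$. Otherwise $w_\omega=-w_\lambda$ and $(z^2M_c+L_c)w_\lambda=0$, which forces $w=0$ because $\operatorname{Re}z<0$.

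Extend the inner product bilinearly. By (6), $\langle\Sigma w,\cdot\rangle$ is a left eigenvector of $A$ for $z$, and

$$
\langle\Sigma w,y\rangle=(w_\omega+w_\lambda)^T\delta=-w_v^T(zK^{-1}+H)\delta.
$$

This is nonzero for $\delta$ outside a proper subspace. For such $\delta$, the vector $e^{jA}Ty$ lies in the interior of the cone for some $j$. By (9), so does $x(j)$ when $\varepsilon\ne0$ is small. ∎

### B. Proof of Lemma 2

Let $\iota(t)$ count the negative eigenvalues of the self-adjoint operator $S(t)=\Sigma(T-t)$. Let $\mathcal Y_0$ be the spectral complement of $\mathcal Y$. The spectral projections are real polynomials in $T$, so these subspaces are orthogonal for the forms of both $\Sigma$ and $S(t)$. In particular, $\Sigma$ is nondegenerate on each. Let $q'\le q$ be its number of negative squares on $\mathcal Y$.

Take $t$ slightly larger than $t_0$. All real eigenvalues of $T$ are positive. Thus $T|_{\mathcal Y}$ has no eigenvalue in $(-\infty,t]$, and $S(t)$ has the signature of $\Sigma$ on $\mathcal Y$. Likewise, $T|_{\mathcal Y_0}$ has no eigenvalue in $[t,\infty)$, so $S(t)$ has the signature of $-\Sigma$ on $\mathcal Y_0$. With $e=2q-n_-\ge0$,

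$$
\iota(t)=q'+\dim\mathcal Y_0-(n_--q')\le\dim\mathcal Y_0+e.
$$

As $t$ increases, $\iota$ changes only at eigenvalues of $T$, and by at most their multiplicities. Therefore, for all $t>t_0$,

$$
\iota(t)\le e+\#\{\text{eigenvalues of }T\text{ with modulus}\le t\}.
$$

Let $\pi_1\le\dots\le\pi_{n_+}$ be the eigenvalues of $P$. Restricting $S(t)$ to $\mathcal X_+$ gives $\iota(t)\ge j$ for $t>\pi_j$. So for $j\le n_+-e$, the $j$th smallest eigenvalue modulus of $T$ is at most $\pi_{j+e}+t_0$.

Put $J=n_+-e-m$. If $J\le0$, then $n_++n_-\le2q+m$, and the claim follows from $\operatorname{tr}T=\operatorname{tr}P+\operatorname{tr}Q$. Otherwise, bound the $J$ smallest moduli as above, and the remaining $2q+m$ by $\operatorname{spr}T$:

$$
\operatorname{tr}P+\operatorname{tr}Q\le\sum_{j\le n_+-m}\pi_j+n_+t_0+(2q+m)\operatorname{spr}T.
$$

Subtracting the sum proves the lemma. ∎

### C. Proof of Theorem 1

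Fix $K,M_c,L_c$. It suffices to prove each bound for $r$.

*Part (a).* The form $q_\sigma(x)=\langle\Sigma(A+\sigma)x,x\rangle$ is nondegenerate for every $\sigma<r$. Letting $\sigma\to-\infty$ shows that it has exactly $2n$ positive squares throughout this range.

Let $0<\sigma<r$, and restrict to $\lambda=0$, $v=-G\omega$. Then

$$
\begin{aligned}
q_\sigma(x)&=\sigma\theta^TL\theta+2\theta^TL\omega+\sigma\psi^TL_c\psi+\sigma v^TK^{-1}v+\omega^T(D+G-\sigma M)\omega\\
&\ge\sigma(\theta+\omega/\sigma)^TL(\theta+\omega/\sigma)+\sigma\psi^TL_c\psi+\sigma^{-1}\omega^T\Delta(\sigma)\omega.
\end{aligned}
$$

If $\Delta(\sigma)$ had three positive eigenvalues, $q_\sigma$ would be positive definite on a subspace of dimension $2(n-1)+3>2n$. This is impossible, so $r\le\sigma_2$.

*Part (b).* For $y=(\theta',0,0,\omega',\lambda')$, the vector $x=Ty$ solves

$$
\begin{gathered}
\Pi\omega=-\theta',\qquad \Pi\lambda=0,\qquad v=-G(\omega+\lambda),\\
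D\omega+L\theta-v=M\omega',\qquad L_c\psi-v=M_c\lambda'.
\end{gathered} \tag{11}
$$

By (6), $\langle Ty,y\rangle=\omega^TD\omega+v^THv$.

First take $\omega'=\lambda'=0$. Then $\mathbf 1^Tv=0$, so $v=-\hat G\omega$ and $\mathbf 1^T\hat D\omega=0$. Since $\hat GH\hat G=\hat G$,

$$
\langle Ty,y\rangle=\omega^T\hat D\omega,\qquad \|y\|^2=\omega^TL\omega.
$$

The compression of $P$ to the $\theta$ coordinates therefore has eigenvalues $1/\nu_j$. By interlacing, the $j$th largest eigenvalue of $P$ is at least $1/\nu_j$.

Next take $y=(0,0,0,\mathbf 1,-\mathbf 1)$. Summing the last two equations of (11) over the buses gives

$$
\omega=\tau_c\mathbf 1,\qquad \tau_c:=\frac{\operatorname{tr}M+\operatorname{tr}M_c}{\operatorname{tr}D}.
$$

Thus $\langle Ty,y\rangle\ge\tau_c^2\operatorname{tr}D=\tau_c\|y\|^2$, and $\operatorname{tr}Q\ge\tau_c\ge\tau$.

Since $\operatorname{spr}T\le1/r$, Lemma 2 with $t_0=0$ and $q=2n$ proves (b). Its case $m=0$ also gives $\tau_c\le4n/r$.

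*Part (c).* We may assume $r\ge(2n+1)\nu_1$, so that $\tau_c\le2/\nu_1$.

We first show that $T$ is small on the $\omega$ coordinates. For $y=(0,0,0,\omega',0)$, equations (11) give

$$
v=\psi=0,\qquad \omega=-\lambda=c\mathbf 1,\qquad
c=\frac{\mathbf 1^TM\omega'}{\operatorname{tr}D},\qquad L\theta=M\omega'-cD\mathbf 1.
$$

Shift $\theta$ by a constant to obtain $\bar\theta$ with $\mathbf 1^TD\bar\theta=0$. Then

$$
\theta^TL\theta=\bar\theta^TM\omega',\qquad
\bar\theta^TM\bar\theta\le\frac{\bar\theta^T\hat D\bar\theta}{a}\le\frac{\theta^TL\theta}{a\nu_1}.
$$

Cauchy–Schwarz gives $\theta^TL\theta\le\|y\|^2/(a\nu_1)$ and $c^2\operatorname{tr}(M+M_c)\le\tau\tau_c\|y\|^2$. As $\tau\le1/a$,

$$
\|Ty\|\le\epsilon\|y\|,\qquad \epsilon:=\sqrt{3/(a\nu_1)}.
$$

Let $\Pi_\omega$ be the projection onto the $\omega$ coordinates. Since $T^*=\Sigma T\Sigma$, we obtain $\|\Pi_\omega T\|=\|T\Pi_\omega\|\le\epsilon$.

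We next use a norm bound. If an $N\times N$ matrix $E$ has $E+E^*\succeq0$, then

$$
\|E\|\le\sqrt2\,N\operatorname{spr}E.
$$

Indeed, in Schur form the $2\times2$ principal minors of $E+E^*$ bound each off-diagonal entry by $2\operatorname{spr}E$. The Frobenius norm then gives the claim.

Set $t_0=10n\epsilon$ and apply this bound to $T^{-1}|_{\mathcal Y}$. Its dimension is below $5n$ and its spectral radius is below $1/t_0$. For $x\in\mathcal Y$,

$$
\|\Pi_\omega x\|\le\epsilon\|T^{-1}x\|\le\|x\|/\sqrt2.
$$

If also $\lambda=0$, then $\langle\Sigma x,x\rangle=\|x\|^2-2\|\Pi_\omega x\|^2\ge0$. Hence $\Sigma$ has at most $n$ negative squares on $\mathcal Y$.

Lemma 2 with $q=n$ and $m=1$ now gives

$$
\frac1{\nu_1}\le\frac{2n+1}r+30n^2\epsilon.
$$

Since $30\sqrt3<52$, part (c) follows. ∎

### D. Proof of Theorem 2

We use a standard *two-time-scale fact*. Consider

$$
\dot x=A_{11}x+A_{12}y,\qquad \epsilon\dot y=A_{21}x+A_{22}y,
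$$

where the blocks converge as $\epsilon\downarrow0$ and the limit of $A_{22}$ is Hurwitz. Then $\dim y$ eigenvalues have real parts tending to $-\infty$. The others converge to those of the system obtained by setting $\epsilon=0$. The first assertion follows by multiplying the state matrix by $\epsilon$ and passing to the limit. The second follows by multiplying its characteristic polynomial by $\epsilon^{\dim y}$.

First let $K=kI$ with $k\to\infty$. This reduces (3) by the substitution $v=-G(\omega+\lambda)$.

Next let $M_c=\epsilon I$, $L_c=L/\epsilon$ and $\zeta=\psi/\epsilon$. Then

$$
\epsilon\dot\lambda=-G(\omega+\lambda)-L\zeta,\qquad \epsilon\dot\zeta=\Pi\lambda.
$$

The fast matrix is that of a connected swing network with damping $G\succ0$, so it is Hurwitz. At $\epsilon=0$, the vector $\lambda$ is a multiple of $\mathbf 1$ and $\mathbf 1^Tv=0$. Hence $v=-\hat G\omega$, and $\rho^\star$ is at least the decay rate of (4).

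An eigenvalue $z$ of (4) has negative real part and satisfies $(z^2M+z\hat D+L)\omega=0$ for some $\omega\ne0$. If $z$ is nonreal, then

$$
-2\operatorname{Re}z=\frac{\omega^*\hat D\omega}{\omega^*M\omega}\ge a.
$$

If $z=-\sigma$ with $0<\sigma<a/2$, then $\Delta(\sigma)$ is singular and $\mathbf 1^T\Delta(\sigma)\mathbf 1>0$. So $\Delta(\sigma)$ has at least two nonnegative eigenvalues. Since $\Delta'(\sigma)=\hat D-2\sigma M\succ0$, it follows that $\sigma\ge\sigma_1$.

This proves the lower bound. The last assertion follows from (5) and Theorem 1(a). ∎

### E. Proof of Theorem 3

A real rational function is *positive real* if it is analytic with nonnegative real part on $\operatorname{Re}z>0$. We use two classical theorems.

- **Richards [18].** If $\Phi$ is positive real and $z_0>0$, then
$$
\frac{z_0\Phi(z)-z\Phi(z_0)}{z_0\Phi(z_0)-z\Phi(z)}
$$
is positive real, provided its denominator is not identically zero.

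- **Cauer [19].** An odd positive-real function of degree $m$ with a pole at infinity has an expansion
$$
[c_1,\dots,c_m]:=c_1z+\cfrac1{c_2z+\cfrac1{\ddots+\cfrac1{c_mz}}}
$$
with all $c_j>0$.

*Reduction.* Fix the controller, with $k_i=1$ for $i\ge2$, and apply the two-time-scale fact three times.

1. As $a\to\infty$, the variable $\omega$ is fast with matrix $-I$. This leaves $D\omega=v-Cy$, where $y=BC^T\theta$ is the vector of line flows.
2. As $\bar h\to\infty$, the variables $v_2,\dots,v_n$ are fast with limiting matrix $-I$. They vanish in the reduced system.
3. As $\beta\to\infty$, the non-tie flows are fast with matrix $-C_0^TD^{-1}C_0\prec0$, where $C_0$ consists of their incidence columns. Each area acquires a common frequency.

The remaining grid has a single flow $y$, with

$$
d_1\omega_1=v_1-y,\qquad d_2\omega_n=y,\qquad \dot y=b(\omega_1-\omega_n).
$$

Its eigenvalue is $-\nu$. Since $\hat D\to D$ as $\bar h\to\infty$, step 3 with $v=0$ also shows that $\nu_1\to\nu$ and all other $\nu_j\to\infty$.

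Let $Z(z)$ be the transfer function from $v_1$ to $\omega_1$, and put $\gamma=h+1/d_1$. Then

$$
Z(z)=\frac{z+b/d_2}{d_1(z+\nu)},\qquad h+Z(z)=\gamma\,\frac{z+\xi^2\nu}{z+\nu}.
$$

Let $w_i$ be the weight of edge $(i,i+1)$ in $L_c$. Eliminating $\lambda_n,\dots,\lambda_2$ in turn gives

$$
X(z):=\frac z{k_1}+\frac{\lambda_1(z)}{v_1(z)}
=\Big[\tfrac1{k_1},M_{c,1},\tfrac1{w_1},M_{c,2},\dots,\tfrac1{w_{n-1}},M_{c,n}\Big]. \tag{12}
$$

All $2n$ positive coefficients can be chosen freely. The reduced closed loop has order $N=2n+1$. Its transfer function from an input added to the $v_1$ equation to $v_1$ is $1/(X+h+Z)$.

*Synthesis.* Split $(z+r_0)^N=\chi_e+\chi_o$ into even and odd parts, and set $\Phi=\chi_o/\chi_e$. Then

$$
\frac{1-\Phi}{1+\Phi}=\Big(\frac{r_0-z}{r_0+z}\Big)^N,
$$

so $\Phi$ is positive real. Put $z_0=\xi\nu$. The definition of $r_0$ gives $\Phi(z_0)=\xi$ and $r_0>\nu$. Define

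$$
U=\frac{\xi^2\nu\chi_e-z\chi_o}{z_0^2-z^2},\qquad
V=\frac{\nu\chi_o-z\chi_e}{z_0^2-z^2}.
$$

Both numerators vanish at $\pm z_0$. Thus $U$ is an even monic polynomial of degree $2n$. Likewise, $V$ is an odd polynomial of degree $2n-1$, with leading coefficient $Nr_0-\nu>0$. Direct expansion gives

$$
(z+\nu)U+(z+\xi^2\nu)V=(z+r_0)^N. \tag{13}
$$

By (13), a common root of $U$ and $V$ must be $-r_0$. By parity, $r_0$ would then be a common root too, which (13) excludes. So $U$ and $V$ are coprime. It also follows from (13) and $r_0\ne\nu$ that $V(-r_0)\ne0$.

The Richards transform of $\Phi$ at $z_0$ is $\xi V/U$. Hence $\gamma U/V$ is odd and positive real, of degree $2n$, with a pole at infinity. By Cauer's theorem, we can choose the coefficients in (12) so that $X=\gamma U/V$. Then (13) gives

$$
\frac1{X+h+Z}=\frac{(z+\nu)V}{\gamma(z+r_0)^N}.
$$

This fraction is in lowest terms. All $N$ eigenvalues of the reduced closed loop therefore equal $-r_0$. ∎

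### F. Proof of Theorem 4

*Part (a).* Build the physical grid of Theorem 3 on buses $1,\dots,n-1$, with tie line $(1,2)$. Choose $d_1=1$, $d_2$ large and $h$ small, and choose $b$ to give the prescribed $\nu$. This makes $\xi$ as small as desired.

Attach bus $n$ with $D_n=\delta$, $B_{n-1,n}=\kappa\delta$ and cost curvature $\bar h$. Use the controller (12) on all $n$ buses.

After $a\to\infty$ and $\bar h\to\infty$, the last angle difference $\vartheta$ obeys

$$
\dot\vartheta=\omega_{n-1}-\kappa\vartheta.
$$

It affects the rest of the system only through the flow $\kappa\delta\vartheta$. As $\delta\to0$, the state matrix becomes block triangular, with $-\kappa$ as one block.

Now let $\beta\to\infty$. The other block reduces to the system of Appendix E, so $r\to\min\{\kappa,r_0\}$. The same limits with $v=0$ give $\nu_1\to\nu$ and $\nu_2\to\kappa$.

Finally, $r_0\to(2n+1)\nu$ as $\xi\to0$. Choosing $\xi$, $\beta$, $\delta$ and $\bar h$ in that order proves the claim for all sufficiently large $a$.

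*Part (b).* Let $N=4n-2$ and split $(z+1)^N=\chi_e+\chi_o$. The function $\chi_e/\chi_o$ is odd and positive real, of degree $N$. It has a pole at infinity, and a pole at zero with residue $1/N$.

Removing an imaginary-axis pole preserves positive realness [19]. By Cauer's theorem,

$$
Y:=\frac{\chi_e}{\chi_o}-\frac1{Nz}
$$

has an expansion with $4n-3$ positive coefficients. Define the parameters by

$$
Y=\Big[M_{n-1},\tfrac1{B_{n-2,n-1}},\dots,\tfrac1{B_{12}},M_1,\ \tfrac1{k_1},\ M_{c,1},\tfrac1{w_1},\dots,M_{c,n}\Big].
$$

For $n=2$, the physical part of this list is just $M_1$. Set $B_{n-1,n}=1/N$, $D_{n-1}=M_n=1$, and $k_i=1$ for $i\ge2$. Take costs as in Theorem 3.

Let $\bar h\to\infty$ and then $D_n\to\infty$. By the two-time-scale fact, this sets $v_2=\dots=v_n=0$ and $\omega_n=0$. Then let $h,D_1,\dots,D_{n-2}\to0$, which is a regular perturbation.

The limiting system has order $N$. Its transfer function from power injection to frequency at bus $n-1$ is

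$$
\frac1{1+1/(Nz)+Y}=\frac{\chi_o}{(z+1)^N}.
$$

This fraction is in lowest terms, so $r\to1$.

To bound $\nu_1$, use the Rayleigh principle with a test vector that is constant on buses $1,\dots,n-1$ and $D$-orthogonal to $\mathbf 1$. Since $\hat D\succeq D$ and $\hat D\mathbf 1=D\mathbf 1$, this gives $\nu_1\le(1+1/D_n)/N$. Hence $r/\nu_1\ge N-\varepsilon$ for suitable finite positive parameters. ∎
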